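# Growing Tolerances in a Subgradient Algorithm for Minimax and Minisum Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many iterations are needed to pass the stopping test of Chatelon, Hearn and Lowe when minimizing a maximum of $m$ sums of finite convex functions. The test measures the shortest vector of a set built from subgradients within distance $\eta$ of the current point. We use all such subgradients, which gives their set for piecewise linear data and Goldstein's subdifferential for a single function.

With fixed tolerances, order $1/\gamma$ iterations can be necessary to reach length $\gamma$, even for polyhedral norms on $R^3$. We show that increasing the tolerances in stages, with short steps, is exponentially faster. If the initial level set has diameter $D$ and $L$ bounds the summed Lipschitz constants near it, then $O((1+D/\eta)\log^2(L/\gamma))$ shortest vector computations suffice for $m=1$. For $m>1$ the bound is cubic in the logarithm. These bounds do not depend on the dimension and need no growth condition. For piecewise linear data with integer gradients they give exact termination. Finally, if the dimension is unrestricted, every rule for choosing step lengths and radii at most $\eta$ that keeps the iterates in the level set needs $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ steps in the worst case.

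## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min_{x\in R^n}F(x),\qquad F(x)=\max\{f_i(x);\ i=1,\dots,m\},\qquad f_i=\sum_{j=1}^{\ell}f_{ij},$$

where the $f_{ij}$ are finite convex functions. The case $m=1$ is the minisum problem.

Chatelon, Hearn and Lowe [2] enlarge the subgradient set of $F$ by means of two tolerances. Following Dem'yanov and Malozemov [4], they admit every $f_i$ within $\varepsilon$ of the maximum. They also admit the subgradients of each $f_{ij}$ at its points of nondifferentiability within distance $\eta$. Their algorithm performs an exact line search opposite to the shortest vector of the enlarged set. It stops when that vector is zero, and the point is then called stationary. Under a finiteness assumption on the subgradient sets, they prove that limit points are stationary and that stationary points are nearly optimal.

Their tables distinguish the runs that ended at a stationary point from those that did not. This raises a question. *How many iterations does it take to pass the stopping test, exactly or to within $\gamma$, and should the tolerances of the test be used from the start?*

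Earlier work bearing on this question falls into three groups.

The first group uses Goldstein's observation [7] that, for a single function, a step of length $\eta$ lowers $F$ by at least $\eta$ times the length of the shortest vector. This gives a bound of order $1/(\eta\gamma)$ on the number of steps. It underlies the algorithm of Zhang et al. [15] and its successors, including the recent method of [12], which adjusts the radius both upward and downward. Kornowski and Shamir [10] improve the dependence on $\eta$ for convex functions. As far as we know, no bound with a better dependence on $\gamma$ than $1/\gamma$ has been given for shortest vector steps, uniformly over convex functions and dimensions.

The second group lets the radius shrink to zero and assumes growth of $F$ at a minimizer. Davis and Jiang [3] and Kong and Lewis [9] obtain local nearly linear convergence in this way; see also [6]. The conditions required go beyond convexity, and that of [9] can fail even for strongly convex functions [11].

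The third group changes the subproblem. If a convex function is minimized over a ball at each iteration, convergence is linear, and with exact minimization it is finite [1, 8].

We keep the subproblem of [2] and, as in [9], count shortest vector computations. Our modification is to start with small tolerances and let them *grow* to $\varepsilon$ and $\eta$. The small vector found at the end of one stage certifies that a certain average of translates of the $f_i$ is almost minimized. With slightly larger tolerances, every short step of the next stage decreases that same average. The stage must therefore end quickly, however small the vector has become.

Section 2 defines the enlarged set that we use. It equals the set of [2] when the $f_{ij}$ are piecewise linear, and it may be larger otherwise. Section 3 studies one step, and Section 4 states the algorithm. Section 5 proves, for a bounded level set, bounds quadratic in $\log(1/\gamma)$ when $m=1$ and cubic when $m>1$. Section 6 shows that the order $1/\gamma$ is sharp for the original algorithm and for Goldstein's. Section 7 shows that, in unrestricted dimension, a nearly logarithmic number of steps is unavoidable when the radii are at most $\eta$ and the iterates stay in the level set. We do not close the gap between this lower bound and the squared logarithm.

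We write $(x,y)$ for the inner product, $\|x\|$ for the Euclidean norm and $N(x,r)$ for the closed ball of radius $r$ about $x$, with $B=N(0,1)$. For a set $A$, $\mathrm{Conv}(A)$ is its convex hull and $\partial f(A)=\bigcup\{\partial f(y);\ y\in A\}$. The shortest vector of a compact convex set $A$ is $\mathrm{Nr}(A)$. It is the unique $v\in A$ such that

$$(w,v)\ge\|v\|^2\qquad\text{for all } w\in A. \tag{1.1}$$

## 2. Definitions and Assumptions

The starting point $x_0$ and the target tolerances $\varepsilon>0$ and $\eta>0$ are given.

**Assumption A.1.** The level set $X=\{x;\ F(x)\le F(x_0)\}$ is bounded.

This is also assumed in [2]. We denote the diameter of $X$ by $D$ and the minimum of $F$ by $F^*$. Let $M_{ij}$ be the largest norm of a subgradient of $f_{ij}$ on $X+\eta B$. It is finite by [13, Theorem 24.7], and it is a Lipschitz constant for $f_{ij}$ on that set. We fix $L>0$ such that

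$$\sum_{j=1}^{\ell}M_{ij}\le L,\qquad i=1,\dots,m.$$

The constant $\ell M$ of [2] is one such number.

**Definition 2.1.** For $e\ge0$ and $r\ge0$, let

$$R(x,e)=\{i;\ f_i(x)\ge F(x)-e\},\qquad T_i(x,r)=\sum_{j=1}^{\ell}\partial f_{ij}(N(x,r)),$$

$$T(x,e,r)=\mathrm{Conv}\Big(\bigcup\{T_i(x,r);\ i\in R(x,e)\}\Big),\qquad \sigma(x,e,r)=\|\mathrm{Nr}(T(x,e,r))\|.$$

The set $T(x,e,r)$ is nonempty, compact and convex, and it increases with $e$ and $r$. Hence $\sigma$ is nonincreasing in $e$ and $r$. Also $\sigma\le L$ on $X$. When $m=1$, the tolerance $e$ has no effect and we omit it. When $m=\ell=1$, $T(x,r)$ is Goldstein's subdifferential [7].

The set $S(x,e,r)$ of [2] is defined in the same way, except that in the term for $f_{ij}$ the ball $N(x,r)$ is replaced by

$$G_{ij}(x,r)=\{x\}\cup\{y\in N(x,r);\ f_{ij}\text{ is not differentiable at } y\}.$$

The stopping test of [2] is $0\in S(x,\varepsilon,\eta)$.

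**Property 2.1.** *If each $f_{ij}$ is piecewise linear, that is, a maximum of finitely many affine functions, then $S=T$.*

*Proof.* Let $f_{ij}$ be differentiable at $y\in N(x,r)$. Its points of differentiability form an open set, on which the gradient is locally constant. Move from $y$ toward $x$, and let $z$ be the first point of the closed set $G_{ij}(x,r)$ that is met. The gradient is constant before $z$, so $\nabla f_{ij}(y)\in\partial f_{ij}(z)$, because $\partial f_{ij}$ has a closed graph. Thus $\partial f_{ij}(N(x,r))=\partial f_{ij}(G_{ij}(x,r))$. ∎

This covers rectilinear location problems and linear approximation in the $\ell_1$ and $\ell_\infty$ norms. For data that are not piecewise linear, our results concern $T$ only.

## 3. Study of a Single Step

**Definition 3.1.** A *translate* with *index* $i$ is a function

$$\varphi(x)=\sum_{j=1}^{\ell}f_{ij}(x+u_j),\qquad u_1,\dots,u_\ell\in R^n.$$

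Its *size* is $\max_j\|u_j\|$.

If the size is at most $r\le\eta$, then

$$|\varphi(x)-f_i(x)|\le Lr\qquad\text{for } x\in X. \tag{3.1}$$

The first lemma says that a short vector of $T$ is a short subgradient of a single convex function.

**Lemma 3.1.** *For any $z$, $e$ and $r$, there is a convex combination $\Phi$ of translates, of size at most $r$ and with indices in $R(z,e)$, such that*

$$\Phi(y)\ge\Phi(z)-\sigma(z,e,r)\,\|y-z\|\qquad\text{for all } y\in R^n. \tag{3.2}$$

*Proof.* Write $v=\mathrm{Nr}(T(z,e,r))$ as a finite convex combination $\sum_h\lambda_hw_h$, where

$$w_h=\sum_j w_{hj},\qquad w_{hj}\in\partial f_{i_hj}(z+u_{hj}),\qquad \|u_{hj}\|\le r,\qquad i_h\in R(z,e).$$

Put $\Phi(y)=\sum_h\lambda_h\sum_jf_{i_hj}(y+u_{hj})$. Adding the subgradient inequalities with weights $\lambda_h$ gives $\Phi(y)\ge\Phi(z)+(v,y-z)$. ∎

In particular, the error bound of [2, Theorem 3.3] remains true for $T$.

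**Corollary 3.2.** *If $x\in X$, then $F(x)-F^*\le\varepsilon+2L\eta+D\,\sigma(x,\varepsilon,\eta)$.*

*Proof.* Apply (3.2) with $z=x$, $e=\varepsilon$, $r=\eta$ and $y$ a minimizer of $F$. By (3.1), $\Phi(y)\le F^*+L\eta$ and $\Phi(x)\ge F(x)-\varepsilon-L\eta$. ∎

The next lemma is Goldstein's descent argument [7], applied to all small translates at once. The use of a shortest vector as a common descent direction for many functions is familiar from multicriteria optimization [5].

**Lemma 3.3.** *Let $x\in X$, $0<t\le r\le\eta$ and $0<\gamma\le L$. Let $g$ be a unit vector with $(w,g)\le-\gamma$ for all $w\in T(x,e,r)$.*

*(a) Every translate $\varphi$ of size at most $r-t$ with index in $R(x,e)$ satisfies $\varphi(x+tg)\le\varphi(x)-\gamma t$.*

*(b) If $m=1$ or $e\ge2Lt$, then $F(x+tg)\le F(x)-\gamma t$.*

*Proof.* (a) Choose $w_j\in\partial f_{ij}(x+tg+u_j)$ and put $w=\sum_jw_j$. Since $\|tg+u_j\|\le r$, we have $w\in T(x,e,r)$. Therefore

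$$\varphi(x)\ge\varphi(x+tg)-t(w,g)\ge\varphi(x+tg)+\gamma t.$$

(b) For $i\in R(x,e)$, apply (a) to $f_i$, which is a translate of size zero. Any other index satisfies

$$f_i(x+tg)<F(x)-e+Lt\le F(x)-Lt\le F(x)-\gamma t.\qquad∎$$

Suppose that the tolerances are kept at $\varepsilon$ and $\eta$. Put $t=\eta$ if $m=1$ and $t=\min\{\eta,\varepsilon/(2L)\}$ otherwise. Move opposite to $\mathrm{Nr}(T)$, either by a step of length $t$ or by exact line search. By (1.1) and part (b), the number of iterates with $\sigma>\gamma$ is at most

$$\frac{F(x_0)-F^*}{t\gamma}\le\frac{LD}{t\gamma}. \tag{3.3}$$

This is the classical bound. Our improvement comes from part (a).

## 4. Statement of the Algorithm

Choose a number of stages $K\ge1$ and step lengths $t_1,\dots,t_K>0$. Put $\eta_0=\varepsilon_0=0$, $\gamma_0=L$, and

$$\eta_k=\eta_{k-1}+t_k,\qquad \varepsilon_k=\varepsilon_{k-1}+2L\eta_k,\qquad \gamma_k=\gamma_{k-1}/2. \tag{4.1}$$

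We require $\eta_K\le\eta$ and, if $m>1$, also $\varepsilon_K\le\varepsilon$. Begin with $x=x_0$ and $k=1$.

**Step 1.** Compute $v=\mathrm{Nr}(T(x,\varepsilon_k,\eta_k))$. If $\|v\|>\gamma_k$, go to Step 2. Otherwise go to Step 3.

**Step 2.** Replace $x$ by $x-t_kv/\|v\|$ and return to Step 1.

**Step 3.** If $k=K$, stop. Otherwise increase $k$ by one and return to Step 1.

An *iteration* is one execution of Step 1, and *stage* $k$ consists of the iterations made with that value of $k$. The algorithm does not need to know $D$.

## 5. Proof of the Iteration Bounds

We first show that every translate available at the end of one stage is driven down throughout the next. This holds even if its index ceases to be nearly binding.

**Lemma 5.1.** *Suppose stage $k$ begins at $y_0\in X$, and let $y_1,y_2,\dots$ be the points produced by Step 2 during that stage. Then all $y_p$ lie in $X$. Moreover, every translate $\varphi$ of size at most $\eta_{k-1}$ with index in $R(y_0,\varepsilon_{k-1})$ satisfies*

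$$\varphi(y_p)\le\varphi(y_0)-p\,\gamma_kt_k. \tag{5.1}$$

*Proof.* By (1.1), each direction used in the stage satisfies the hypothesis of Lemma 3.3 with $(e,r,t,\gamma)=(\varepsilon_k,\eta_k,t_k,\gamma_k)$. Since $\varepsilon_k\ge2Lt_k$, part (b) and induction give $y_p\in X$ and

$$F(y_p)\le F(y_0)-p\,\gamma_kt_k. \tag{5.2}$$

We prove (5.1) by induction on $p$, the case $p=0$ being trivial. Let $i$ be the index of $\varphi$. There are two cases.

A. $i\in R(y_p,\varepsilon_k)$, as is always so when $m=1$. Since $\eta_{k-1}=\eta_k-t_k$, Lemma 3.3(a) gives $\varphi(y_{p+1})\le\varphi(y_p)-\gamma_kt_k$, and (5.1) follows for $p+1$.

B. $i\notin R(y_p,\varepsilon_k)$. Each point $y_{p+1}+u_j$ is within $\eta_k$ of $y_p$, so

$$\varphi(y_{p+1})\le f_i(y_p)+L\eta_k<F(y_p)-\varepsilon_k+L\eta_k. \tag{5.3}$$

From $i\in R(y_0,\varepsilon_{k-1})$ and (3.1),

$$F(y_0)\le\varphi(y_0)+\varepsilon_{k-1}+L\eta_{k-1}. \tag{5.4}$$

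Combining (5.2), (5.3) and (5.4), and using $\varepsilon_k-\varepsilon_{k-1}=2L\eta_k$, we obtain

$$\varphi(y_{p+1})<\varphi(y_0)-p\,\gamma_kt_k-L(\eta_k-\eta_{k-1})\le\varphi(y_0)-(p+1)\gamma_kt_k.\qquad∎$$

**Lemma 5.2.** *Step 2 is executed at most $2D/t_k$ times in stage $k$.*

*Proof.* By induction on $k$, the stage begins at a point $y_0\in X$ with

$$\sigma(y_0,\varepsilon_{k-1},\eta_{k-1})\le\gamma_{k-1}.$$

For $k=1$ this holds because $\gamma_0=L$. For $k>1$ it is the test that ended the preceding stage.

Let $\Phi$ be the function given by Lemma 3.1 for $(y_0,\varepsilon_{k-1},\eta_{k-1})$. Lemma 5.1 applies to each translate occurring in $\Phi$. Hence

$$p\,\gamma_kt_k\le\Phi(y_0)-\Phi(y_p)\le\gamma_{k-1}\|y_p-y_0\|.$$

Dividing by $\gamma_k$ gives

$$p\,t_k\le2\|y_p-y_0\|\le2D.\qquad∎$$

Thus the path followed in a stage is at most twice as long as the distance between its ends. We can now state the main result.

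**Theorem 5.3.** *Let the $f_{ij}$ be finite convex functions satisfying Assumption A.1. Take all $t_k$ equal to*

$$t=\frac{\eta}{K}\quad\text{if } m=1,\qquad t=\min\Big\{\frac{\eta}{K},\ \frac{\varepsilon}{LK(K+1)}\Big\}\quad\text{if } m>1.$$

*Then the algorithm stops at a point $x\in X$ with $\sigma(x,\varepsilon,\eta)\le2^{-K}L$. The number of iterations is at most*

$$K+\frac{2D}{\eta}K^2\quad\text{if } m=1,\qquad K+2DK^2\max\Big\{\frac1\eta,\ \frac{L(K+1)}{\varepsilon}\Big\}\quad\text{if } m>1. \tag{5.5}$$

*In particular, for $0<\gamma<L$, the choice $K=\lceil\log_2(L/\gamma)\rceil$ yields $\sigma(x,\varepsilon,\eta)\le\gamma$.*

*Proof.* By (4.1), $\eta_K=Kt$ and $\varepsilon_K=LtK(K+1)$, so the requirements of Section 4 are met. By Lemma 5.2, each stage has at most $1+2D/t$ iterations, which gives (5.5). At the last point,

$$\sigma(x,\varepsilon,\eta)\le\sigma(x,\varepsilon_K,\eta_K)\le\gamma_K=2^{-K}L.\qquad∎$$

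Because $\gamma$ enters only through its logarithm, the exact test of [2] comes within reach.

**Theorem 5.4.** *Suppose in addition that each $f_{ij}$ is a maximum of finitely many affine functions with integer gradients, and that $L\ge1$. Take $K=\lceil n\log_2(2L)\rceil$ in Theorem 5.3. Then, within the number of iterations (5.5), the algorithm stops at a point with $0\in S(x,\varepsilon,\eta)$.*

*Proof.* At the last point, $S=T$ is the convex hull of finitely many integer vectors of norm at most $L$. Suppose $v=\mathrm{Nr}(S)\ne0$. Then $v$ lies in the relative interior of a simplex whose vertices $w_0,\dots,w_p$ are among these vectors. Hence $v$ is the shortest vector of their affine hull, and $p\le n-1$.

It follows that $\|v\|=V/V'$. Here $V'$ is the $p$-dimensional volume of the parallelotope spanned by $w_1-w_0,\dots,w_p-w_0$, and $V$ is the $(p+1)$-dimensional volume spanned by these vectors together with $w_0$. Now $V^2$ is a positive integer, being a Gram determinant, and $V'\le(2L)^p$. Therefore

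$$\|v\|\ge(2L)^{1-n}>2^{-K}L,$$

contrary to Theorem 5.3. ∎

The same proof allows four modifications.

A. *Inexact subproblems.* It is enough for Step 1 to produce either a vector of $T$ with norm at most $\gamma_k$, or a unit direction $g$ with $(w,g)\le-\gamma_k/2$ on $T$. Lemma 5.1 then holds with $\gamma_k/2$ in place of $\gamma_k$, and the bound of Lemma 5.2 doubles.

B. *Longer steps.* Let $m=1$. A step of any length $\tau\ge t_k$ in the direction $g$ may be taken, provided $(w,g)\le0$ on $T(x+\tau g,\eta_{k-1})$. The subgradient inequality then gives $\varphi(x+\tau g)\le\varphi(x+t_kg)$ for every translate of size at most $\eta_{k-1}$, including $F$.

C. *No prescribed accuracy.* Let $m=1$, and take $t_k$ proportional to $1/(k\log^2(k+1))$ with $\sum_{k=1}^\infty t_k=\eta$. By Lemma 5.2, a single run reaches $\sigma(x,\eta)\le2^{-K}L$ within $O(K+(D/\eta)K^2\log^2(K+1))$ iterations, for every $K$.

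D. *A quadratic bound for $m>1$.* Put $\eta'=\min\{\eta,\varepsilon/(2L)\}$. If $x\in X$ and $y\in N(x,\eta')$, then $R(y,0)\subseteq R(x,\varepsilon)$, so $\partial F(y)\subseteq T(x,\varepsilon,\eta)$. Treating $F$ as a single function with target radius $\eta'$ therefore gives the bound $K+2DK^2/\eta'$. The subproblem is then posed over $\mathrm{Conv}(\partial F(N(x,\eta_k)))$, which may be harder to describe than $T$.

**Remark.** The gain concerns the stopping test. The error bound of Corollary 3.2 still contains the term $\varepsilon+2L\eta$. Also, (5.5) counts subproblems. If single subgradient evaluations are counted instead, order $\gamma^{-2}$ of them are necessary in high dimension [10].

## 6. The Algorithm with Fixed Tolerances

We now show that the dependence on $\gamma$ in (3.3) cannot be improved. For $0<\delta\le1/2$, consider the polyhedral norm on $R^3$

$$F(p,q,h)=\max\{|p|,\ \delta|p|+|q|,\ |h|\}, \tag{6.1}$$

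with $m=\ell=1$. It lies between the $\ell_\infty$ norm and $3/2$ times that norm. We may take $L=9/8$, and $S=T$ by Property 2.1. The example uses the cancellation of gradients from opposite sides of the ball, as does the planar example of [14, Proposition 2.7]. Here the cancellation leaves a small remainder whose sign alternates.

**Lemma 6.1.** *Let $x=(p,0,h)$ with $h>\eta$. Suppose that one of the following holds:*

*(i) $|p|=h\le6\eta/5$;*

*(ii) $\delta h/2\le|p|\le h/2$ and $\eta^2-p^2<h^2/2\le\eta^2$.*

*Then*

$$\mathrm{Nr}(T(x,\eta))=\frac{\delta}{1+\delta^2}\,(\operatorname{sign}p,\ 0,\ \delta).$$

*Proof.* By symmetry, assume $p>0$. The function $F$ is the maximum of the eight linear forms $\pm p$, $\pm\delta p\pm q$ and $\pm h$. The form $h$ is binding at $x$. The forms $\delta p\pm q$ are binding at $(2h/3,\pm2h/3,2h/3)$ in case (i), and at $(p,\pm h/2,h/2)$ in case (ii). The squared distances of these points from $x$ are $2h^2/3$ and $h^2/2$ respectively, so they lie in $N(x,\eta)$.

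We claim that none of the forms $-h$, $-p$ and $-\delta p\pm q$ is binding at any $y=(p',q',h')\in N(x,\eta)$. For $-h$ this follows from $h'>0$. The other forms can be binding only if $b=-p'\ge0$, which is impossible in case (i).

In case (ii), if $-p$ is binding, then $b\ge h'$, so $(p-p')+(h-h')\ge p+h$. Hence

$$\|y-x\|^2\ge(p+h)^2/2\ge p^2+h^2/2>\eta^2.$$

If one of $-\delta p\pm q$ is binding, then $|q'|+(h-h')\ge h-\delta b$. Hence

$$\|y-x\|^2\ge(p+b)^2+\tfrac12\max\{0,h-\delta b\}^2\ge p^2+h^2/2+b(2p-\delta h)>\eta^2.$$

This proves the claim.

Thus $T(x,\eta)$ contains $(0,0,1)$ and $(\delta,\pm1,0)$, and it lies in the convex hull of these three vectors and $(1,0,0)$. The vector

$$v=\frac{1}{1+\delta^2}(\delta,0,0)+\frac{\delta^2}{1+\delta^2}(0,0,1)$$

belongs to $T(x,\eta)$. Its inner product with each of the four vectors is at least $\delta^2/(1+\delta^2)=\|v\|^2$. The result follows from (1.1). ∎

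**Theorem 6.2.** *Let $F$ be given by (6.1), and let each step be taken opposite to $\mathrm{Nr}(T(x_k,\eta))$.*

*(a) With exact line search, which is the algorithm of [2], there is a starting point with $D\le5\eta$ such that $\sigma(x_k,\eta)>8\delta/9$ for all $k\le1/(12\delta)$.*

*(b) With a constant step length $t$, where $2\delta\eta\le t\le\eta$, there is a starting point with $D\le5\eta$ such that $\sigma(x_k,\eta)>8\delta/9$ for all $k\le t/(7\delta\eta)$.*

*Proof.* Whenever Lemma 6.1 applies, $\sigma=\delta/\sqrt{1+\delta^2}>8\delta/9$. Both starting points below have $F(x_0)\le\sqrt2\,\eta$, so $D\le2\sqrt6\,\eta<5\eta$.

(a) Take $x_0=(6\eta/5,0,6\eta/5)$. From a point $(sh,0,h)$ satisfying (i), where $s=\pm1$, the search is along $(s(h-\tau),0,h-\delta\tau)$, $\tau\ge0$. On this ray $F=\max\{|h-\tau|,|h-\delta\tau|\}$, whose unique minimizer is $\tau=2h/(1+\delta)$. The next point is therefore

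$$(-s\rho h,\ 0,\ \rho h),\qquad \rho=\frac{1-\delta}{1+\delta}.$$

For $1\le k\le1/(12\delta)$ we have $\rho^k>1-2\delta k\ge5/6$. Hence the third coordinate stays above $\eta$, and case (i) continues to apply.

(b) Put $\tau=t/\sqrt{1+\delta^2}$, so that $8t/9\le\tau\le t$. Take $x_0=(\tau/2,0,\sqrt2\,\eta)$. As long as Lemma 6.1 applies,

$$x_k=((-1)^k\tau/2,\ 0,\ h_k),\qquad h_k=\sqrt2\,\eta-k\delta\tau.$$

Let $k\le t/(7\delta\eta)$. Then $h_k\ge(\sqrt2-1/7)\eta>\eta\ge\tau$ and $\delta h_k\le t/\sqrt2\le\tau$. Furthermore,

$$\eta^2\ge h_k^2/2\ge\eta^2-\sqrt2\,\eta k\delta\tau\ge\eta^2-\sqrt2\,t\tau/7>\eta^2-\tau^2/4.$$

So case (ii) continues to apply. ∎

Taking $\delta=9\gamma/8$ shows that order $1/\gamma$ iterations are needed both by the algorithm of [2] and by Goldstein's method, which is the case $t=\eta$. Part (b) also shows that short steps do not by themselves account for Theorem 5.3. With the same step $\eta/K$ but a fixed radius, order $1/(\gamma\log(1/\gamma))$ iterations can be required.

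**Example.** Let $Q=1/\delta$ be an integer and multiply (6.1) by $Q$, so that the gradients are integers and $L=9Q/8$. From the starting point in (a), the algorithm of [2] makes more than $Q/12$ iterations before it can stop. By Theorem 5.4, growing tolerances reach a point passing the same exact test within $K+10K^2$ iterations, where $K=\lceil3\log_2(9Q/4)\rceil$. The first count is exponential in the number of digits of the data, and the second is quadratic.

## 7. A Lower Bound for Arbitrary Radii and Steps

Exact minimization over balls of radius $\eta$ terminates within $\lceil(D/\eta)^2\rceil$ steps [8]. One might hope that a better choice of radii and step lengths would similarly remove $\gamma$ from Theorem 5.3. We show that it cannot. In this section, subscripts on vectors denote coordinates and superscripts number the vectors.

Let $m=\ell=1$ and $\eta=1$. Put

$$a=6/\sqrt n,\qquad \theta=(8n)^{-3},\qquad H=\mathrm{diag}(\theta,\theta^2,\dots,\theta^n),$$

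$$C=[0,2a]^n,\qquad W=C+4B,$$

and define

$$F(x)=\tfrac12(x,Hx)+\mathrm{dist}(x,W),\qquad x^0=(a,\dots,a). \tag{7.1}$$

We have $\sqrt\theta<1/22$ and $F(x^0)\le a^2\theta\le\min\{1,a/2\}$. Hence $X\subseteq C+5B$. Since $C$ contains $0$ and has diameter $12$, we get $D\le22$, and all points of $X+B$ have norm at most $18$. We may take $L=2$.

Every $y$ with $\mathrm{dist}(y,C)\ge4$ can be written as

$$y=p+\rho\,\nu(y),\qquad \rho\ge4, \tag{7.2}$$

where $p$ is the projection of $y$ on $C$ and $\nu(y)$ is a unit outer normal to $C$ at $p$. Since $\mathrm{dist}(y,W)=\max\{0,\mathrm{dist}(y,C)-4\}$, the set $T(x,r)$ is the convex hull of the vectors

$$Hy\quad(y\in N(x,r)\cap W)\qquad\text{and}\qquad Hy+\nu(y)\quad(y\in N(x,r),\ \mathrm{dist}(y,C)\ge4).$$

For the next two lemmas, fix $x\in X$ and $0\le r\le1$, and let $v=\mathrm{Nr}(T(x,r))$. Because $N(x,r)\cap W$ is convex, we can write

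$$v=(1-\Lambda)Hy+\sum_h\lambda_h(Hy^h+\nu^h),\qquad \lambda_h>0,\quad \Lambda=\sum_h\lambda_h\le1. \tag{7.3}$$

Here $y^h\in N(x,r)$ and $\nu^h=\nu(y^h)$. The first term, in which $y\in N(x,r)\cap W$, is absent if $\Lambda=1$.

**Lemma 7.1.** *We have $\|v\|\ge\theta^n(\|x\|-1)$ and $\Lambda\le9\|v\|$.*

*Proof.* Let $z=(1-\Lambda)y+\sum_h\lambda_hy^h\in N(x,r)$, so that $v=Hz+\sum_h\lambda_h\nu^h$. Since $0\in C$, (7.2) gives $(\nu^h,y^h)\ge4$. As $\|z-y^h\|\le2$, we get $(\nu^h,z)\ge2$. Therefore

$$\|v\|\,\|z\|\ge(v,z)\ge\theta^n\|z\|^2+2\Lambda.$$

Both assertions follow from $\|x\|-1\le\|z\|\le18$. ∎

Let $J(x)=\{j;\ |x_j-a|\le a/2\}$ be the set of coordinates that are still near their initial value. Put $\beta=11\sqrt\theta$, and call $j\in J(x)$ *large* if $|v_j|>\beta\|v\|$.

**Lemma 7.2.** *There are at most two large indices.*

*Proof.* We may assume $v\ne0$.

Suppose first that $N(x,r)$ does not meet $W$. Then $\Lambda=1$ and $r<\mathrm{dist}(x,W)\le F(x^0)\le a/2$. For $j\in J(x)$, every $y^h_j$ lies in $[0,2a]$, so $\nu^h_j=0$. By Lemma 7.1, $|v_j|\le18\theta\le162\,\theta\|v\|\le\beta\|v\|$. Thus no index is large.

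From now on suppose that $N(x,r)$ meets $W$. By (1.1), every vector having positive weight in (7.3) minimizes $(\cdot,v)$ over $T(x,r)$. So if $\Lambda<1$, the point $y$ minimizes $(Hy,v)$ over $N(x,r)\cap W$. If $\Lambda=1$, choose $y$ to be such a minimizer. Put

$$w=v-Hy=\sum_h\lambda_h\big(H(y^h-y)+\nu^h\big).$$

We shall use that $\|H(y'-y'')\|\le2\theta$ for any $y',y''\in N(x,r)$. The proof has three parts.

A. We show that

$$\nu^h_jv_j\le4\theta\|v\|\qquad\text{for all } h \text{ and all } j\in J(x). \tag{7.4}$$

Write $\nu=\nu^h$ and $y^h=p+\rho\nu$ as in (7.2), and assume $\nu_jv_j>0$. Comparing $Hy^h+\nu$ with $Hy$ gives $(\nu,v)\le2\theta\|v\|$. Since $x_j\in[0,2a]$, we have $(p_j-x_j)\nu_j\ge0$. Consequently $4|\nu_j|\le|y^h_j-x_j|\le1$.

Let $\nu^\circ$ be $\nu$ with its $j$th coordinate replaced by $0$, so that $1/2\le\|\nu^\circ\|\le1$. Let $p'$ be $p$ with its $j$th coordinate replaced by $x_j$. Put

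$$\nu'=\nu^\circ/\|\nu^\circ\|,\qquad y'=p'+\rho\nu'.$$

Then $\nu'$ is an outer normal to $C$ at $p'$, so $\nu(y')=\nu'$. Also $\|x-p'\|\le\|x-p\|$, and

$$(x-p',\nu^\circ)\ge(x-p,\nu)\ge\rho-1>0.$$

Hence $(x-p',\nu')\ge(x-p,\nu)$. Expanding the squares now gives $\|x-y'\|\le\|x-y^h\|\le r$, so $Hy'+\nu'\in T(x,r)$. Comparing $Hy^h+\nu$ with this vector yields

$$(\nu,v)\le(\nu',v)+2\theta\|v\|.$$

On the other hand, $(\nu^\circ,v)\le2\theta\|v\|$ and $1\le1/\|\nu^\circ\|\le2$, so

$$(\nu',v)\le(\nu^\circ,v)+2\theta\|v\|=(\nu,v)-\nu_jv_j+2\theta\|v\|.$$

The last two inequalities prove (7.4).

B. We show that every large index $j$ satisfies

$$v_j>0,\qquad 0<y_j\le x_j,\qquad \tfrac12\beta\|v\|\le\theta^jy_j\le11\|v\|. \tag{7.5}$$

By Lemma 7.1, $\|w\|\le9(1+2\theta)\|v\|\le10\|v\|$, so $\|Hy\|\le11\|v\|$. By (7.4),

$$w_jv_j\le6\theta\Lambda\|v\|\le54\,\theta\|v\|^2\le v_j^2/2.$$

Hence $\theta^jy_jv_j=v_j^2-w_jv_j\ge v_j^2/2$. Thus $y_j$ has the sign of $v_j$, and $\theta^j|y_j|\ge\beta\|v\|/2$.

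Replacing $y_j$ by $x_j$ keeps $y$ in $N(x,r)\cap W$. The minimality of $y$ therefore gives $(y_j-x_j)v_j\le0$. If $v_j$ were negative, we would have $y_j\ge x_j>0$, contradicting the agreement of signs. So $v_j>0$, and (7.5) follows.

C. Suppose that $i<j<k$ are all large. By (7.5) for $j$ and $k$,

$$y_j\le11\,\theta^{-j}\|v\|\le\frac{22\,\theta}{\beta}\,y_k\le3\sqrt\theta\,a\le a/4.$$

So $x_j-y_j\ge a/4$.

Both $y_i$ and $y_j$ lie in the open interval $(0,2a)$. A small rotation of the pair $(y_i-x_i,\ y_j-x_j)$ therefore changes neither $\|y-x\|$ nor $\mathrm{dist}(y,C)$. By minimality, the derivative of $(Hy,v)$ along this rotation vanishes, that is,

$$(x_i-y_i)\,\theta^jv_j=(x_j-y_j)\,\theta^iv_i.$$

Since $v_i/v_j\ge\beta$, we obtain

$$x_i-y_i\ge\frac{a\beta}{4\theta}>\frac{3a}{2}\ge x_i.$$

This contradicts $y_i>0$. ∎

**Theorem 7.3.** *Let $F$ and $x^0$ be given by (7.1), so that $\eta=1$, $D\le22$ and $L=2$. Let $x^0,x^1,\dots$ be any sequence in $X$ of the form*

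$$x^{k+1}=x^k-s_k\,\mathrm{Nr}(T(x^k,r_k)),\qquad s_k\in R,\quad 0\le r_k\le\eta.$$

*Then $\sigma(x^k,\eta)>(8n)^{-3n}$ for all $k\le n/4$.*

*Proof.* Each step has length at most $22$. By Lemma 7.2, it moves all but at most two of the coordinates in $J(x^k)$ by at most $22\beta$. For $k\le n/4$,

$$22\beta k\le\frac{242\,n}{4\,(8n)^{3/2}}<\frac{3}{\sqrt n}=\frac a2.$$

By induction on $k\le n/4$, at least $n-2k$ coordinates of $x^k$ are within $22\beta k$ of $a$, and these belong to $J(x^k)$. Hence

$$\|x^k\|\ge\frac a2\sqrt{\frac n2}=\frac{3}{\sqrt2}>2.$$

Lemma 7.1 with $r=1$ gives $\sigma(x^k,1)>\theta^n$. ∎

Given a small $\gamma$, take the largest $n$ with $(8n)^{-3n}\ge\gamma$. Then every sequence of the kind described in Theorem 7.3 needs at least

$$\Big(\frac1{12}-o(1)\Big)\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}$$

steps to reach $\sigma\le\gamma$, even if the radii and step lengths are chosen with full knowledge of $F$. Thus, for minisum problems of unrestricted dimension with $D\le22\eta$ and $L=2$, the best worst-case count among these methods lies between the orders $\log(1/\gamma)/\log\log(1/\gamma)$ and $\log^2(1/\gamma)$. With a fixed radius and exact line search, it is of order $1/\gamma$.
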